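# No Effective Set of Axioms Completes Coalition and Group Announcement Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galimullin and Alechina proposed an infinitary axiomatisation **CoGAL** of coalition and group announcements, and later found a gap in its completeness proof. They obtained a complete system, **CoRGAL**, by adding relativised group announcements and a stronger infinitary rule for coalitions, and left completeness of **CoGAL** open. We show that, for at least two agents and infinitely many propositional variables, **CoGAL** is incomplete and remains so after adding any recursively enumerable, or even $\Sigma^1_1$, set of valid axioms. The same is true of **CoRGAL** with its coalition rule replaced by the original one, even though it retains the infinitary rule for relativised announcements. Our models also show that coalition announcements cannot be expressed by relativised group announcements.

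## 1 Introduction

We begin with a variation on Russell's story about socks. Ann and Bob stand before infinitely many drawers, each holding a red pair and a blue pair. The socks in a pair look the same, but laundry tickets in the drawer tell them apart. A sentence can mention only finitely many kinds of ticket, and no finite list of kinds serves all the drawers. Ann wants to single out a red sock in each drawer under discussion, while leaving Bob unable to do the same for blue socks.

If Ann speaks first, a short sentence suffices. She confines the discussion to the drawers served by one kind of ticket, uses that ticket to choose red socks, and in the same breath discards enough tickets for the remaining drawers to look just like the original ones. If Bob speaks at the same time, this fails, since he can still read the tickets. Ann now needs another clue, say a knot at the end of a thread hanging from one red sock of each pair. The longer the thread, the longer her sentence.

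Abilities of the first kind are the subject of Group Announcement Logic (**GAL**) [1], and those of the second kind are the subject of Coalition Announcement Logic (**CAL**) [2]. Galimullin and Alechina combined the two in a system **CoGAL** with two infinitary rules [10]. In the corrected version of their paper [11] (see also [9]) they withdrew its completeness proof, stated its completeness as an open question, and proved completeness of a new system **CoRGAL** in a larger language. We ask whether a smaller repair would have been enough. Could one keep the old rules and add axioms? Or, with relativised announcements available, could one do without the new coalition rule?

For two or more agents and infinitely many variables, both answers are negative for every $\Sigma^1_1$ set of valid axioms. We can also allow additional finitary rules, provided that they are sound in the way that necessitation is (Definition 2.2). We make no claim about systems with other infinitary rules.

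**GAL** and **CAL** are undecidable [3], and their extensions with common knowledge have $\Sigma^1_1$-hard satisfiability problems [12]. Hardness of the latter kind rules out finitary axiomatisations. It cannot settle our question, since derivability with infinitary rules may itself be $\Pi^1_1$-hard. We therefore build a class of models on which validity is $\Pi^1_1$-hard, and yet the infinitary rules in question can be replaced by finitary ones.

Several ingredients have earlier sources. Finitary rules with a fresh variable were proposed in [5, 1]. Kuijer showed that the rule of [5] is unsound (see [12]), and Baltag, Özgün and Vargas Sandoval recovered such rules by adding memory to the models [6]. That a quantifier over announcements can detect a distant asymmetry is an observation of Kooi (see [7, Section 3.3]). Differences between groups and coalitions are studied in [4], and Dolgorukov [8] uses the fact that an announcement can destroy information which an opponent needs. Our tests for a grid adapt those of [3, 12], and finite supports over the rationals come from Mostowski's ordered permutation model [14].

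## 2 Coalition and Relativised Group Announcement Logic

### 2.1 Syntax and Semantics

Throughout, $A$ is a finite set of agents with distinct members $a$ (Ann) and $b$ (Bob), and $P$ is a countably infinite set of variables.

**Definition 2.1** (Language and semantics [11])**.** The language $\mathcal L_{CoRGAL}$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid K_i\varphi\mid[\varphi]\varphi\mid[G,\varphi]\varphi\mid[\!\langle G\rangle\!]\varphi,$$
where $p\in P$, $i\in A$ and $G\subseteq A$. The duals are $\widehat K_i$, $\langle\varphi\rangle$, $\langle G,\varphi\rangle$ and $\langle\![G]\!\rangle$, and $[G]$ abbreviates $[G,\top]$. The fragment $\mathcal L_{RGAL}$ omits $[\!\langle G\rangle\!]$, and $\mathcal L_{CAL}$ omits $[G,\varphi]$. *Epistemic* formulas have no modalities other than $K_i$. We write $\psi_G,\chi_G$ for formulas $\bigwedge_{i\in G}K_i\psi_i$ with all $\psi_i$ epistemic.

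A model $M$ consists of a non-empty set of states, equivalence relations $\sim_i$, and a valuation. Its restriction to the extension $[\![\psi]\!]$ of $\psi$ is $M^\psi$. The epistemic clauses are standard, and

- $(M,w)\models[\psi]\varphi$ iff $(M,w)\models\psi$ implies $(M^\psi,w)\models\varphi$;
- $(M,w)\models[G,\chi]\varphi$ iff $\forall\psi_G:(M,w)\models\chi\wedge[\psi_G\wedge\chi]\varphi$;
- $(M,w)\models[\!\langle G\rangle\!]\varphi$ iff $\forall\psi_G\exists\chi_{A\setminus G}:(M,w)\models\psi_G\to\langle\psi_G\wedge\chi_{A\setminus G}\rangle\varphi$.

Note that $[\!\langle A\rangle\!]\varphi$ is equivalent to $[A]\varphi$. By induction on formulas, truth at a state depends only on its connected component.

### 2.2 Axiomatisations and the Main Result

*Necessity forms* are given by $\eta::=\sharp\mid\varphi\to\eta\mid K_i\eta\mid[\varphi]\eta$, and $\eta(\varphi)$ is the result of putting $\varphi$ for $\sharp$. The infinitary rules of **CoRGAL** are:

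- $(R5)$ from $\eta(\chi\wedge[\psi_G\wedge\chi]\varphi)$ for all $\psi_G$, infer $\eta([G,\chi]\varphi)$;
- $(R6)$ from $\eta(\langle A\setminus G,\psi_G\rangle\varphi)$ for all $\psi_G$, infer $\eta([\!\langle G\rangle\!]\varphi)$.

Those of **CoGAL** are:

- $(R5^-)$ from $\eta([\psi_G]\varphi)$ for all $\psi_G$, infer $\eta([G]\varphi)$;
- $(R6^-)$ if for every $\psi_G$ there is a $\chi_{A\setminus G}$ such that $\eta(\psi_G\to\langle\psi_G\wedge\chi_{A\setminus G}\rangle\varphi)$ has been derived, infer $\eta([\!\langle G\rangle\!]\varphi)$.

Apart from $R6^-$ and necessitation, the only principle of **CoGAL** about coalitions is $\langle\![G]\!\rangle\varphi\to\langle G\rangle[A\setminus G]\varphi$. The system therefore stays sound if every $[\!\langle G\rangle\!]\varphi$ is read as $\top$, and so it does not derive the validity $\langle\![G]\!\rangle\top$. This particular defect is cured by one more axiom. The substantial question is whether all its defects can be cured in this way.

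**Definition 2.2.** A *finitary rule* is a finite list of premises together with a conclusion, all in $\mathcal L_{CoRGAL}$. It is *hereditarily sound* if, for every model $M$, whenever the premises are true throughout $M^\tau$ for all formulas $\tau$, the conclusion is true throughout $M$.

A valid axiom is a hereditarily sound rule without premises. Instances of modus ponens, of replacement of equivalents, and of the necessitation rules of both systems are hereditarily sound.¹ Sets of finitary rules are coded as sets of natural numbers. Recall that the $\Sigma^1_1$ sets include all recursively enumerable and all arithmetical sets.

**Theorem 2.3.** *Let $|A|\ge2$, let $P$ be countably infinite, and let $\Gamma$ be a $\Sigma^1_1$ set of hereditarily sound finitary rules. Then some valid formula of $\mathcal L_{CAL}$ is not derivable by $\Gamma$, $R5$ and $R6^-$.*

**Corollary 2.4.** *For $|A|\geq 2$ and countably infinite $P$, each of the following systems remains incomplete after adding any $\Sigma^1_1$ set of valid axioms:*

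1. ***CoGAL**, even with the extra rule that infers $\eta(\langle\![G]\!\rangle\varphi)$ from $\eta(\psi_G\wedge[\psi_G\wedge\chi_{A\setminus G}]\varphi)$ for one $\psi_G$ and all $\chi_{A\setminus G}$;*
2. ***CoRGAL** with $R6$ deleted or replaced by $R6^-$.*

*Proof.* Put the added axioms and the finitary part of the system into $\Gamma$. Rule $R5^-$ is $R5$ with $\chi=\top$, up to rewriting premises by equivalent ones. The extra rule is $R5$ for $[A\setminus G,\psi_G]\varphi$, up to such rewriting, followed by weakening this formula to $\langle\![G]\!\rangle\varphi$ inside $\eta$. These auxiliary steps form a decidable set of truth-preserving finitary rules, which we also add to $\Gamma$. ∎

The bound on the number of agents is optimal. With one agent, a true $\psi_G$ holds throughout the current component. Hence $[G,\chi]\varphi\leftrightarrow\chi\wedge[\chi]\varphi$ and $[\!\langle G\rangle\!]\varphi\leftrightarrow\varphi$ are valid, and they reduce the logic to public announcement logic.

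¹ Necessitation for $[G,\chi]$ must be read with the conclusion $\chi\to[G,\chi]\varphi$, since $[G,\bot]\varphi$ is always false.

### 2.3 Twin Models and Some Logical Properties

We now build the models described informally in the introduction. Every state has a twin, and variables can tell twins apart only where a "ticket" is available.

Fix a set $S\subseteq\mathbb N^2$ of *special positions*. For $n\in\mathbb N^2$ put $n^h=n+(1,0)$ and $n^v=n+(0,1)$. The *points* are $\mathsf{root}^\sigma$ and $\kappa^\sigma_n$, where $\sigma\in\{0,1\}$, $n\in\mathbb N^2$, and $\kappa$ is one of the names in the table below. The table partitions the points into *blocks*, once for $a$ and once for $b$. A name without a superscript stands for both of its copies.

| Agent | Blocks | Kind |
|---|---|---|
| $a$ | $\{\mathsf{root}\}\cup\{\mathsf z_n:n\in\mathbb N^2\}$ | wide |
| $a$ | $\{\mathsf{h1}_n,\mathsf{h2}_n\}$, $\ \{\mathsf{v1}_n,\mathsf{v2}_n\}$, $\ \{\mathsf o_n,\mathsf{m0}_n\}$ | wide |
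| $a$ | $L_n^\sigma=\{\mathsf g_n^\sigma,\mathsf{e1}_n^\sigma,\mathsf{x1}_n^\sigma,\mathsf{y1}_n^\sigma,\mathsf{m1}_n^\sigma\}$ | split |
| $a$ | $N_n^\sigma=\{\mathsf u_n^\sigma,\mathsf{e2}_n^\sigma,\mathsf{x2}_n^\sigma,\mathsf{y2}_n^\sigma,\mathsf{m2}_n^\sigma\}$ | split |
| $b$ | $\{\mathsf{root}\}$, $\ \{\mathsf o_n,\mathsf g_n\}$ | wide |
| $b$ | $C_n=\{\mathsf z_n,\mathsf{m0}_n,\mathsf{m1}_n,\mathsf{m2}_n,\mathsf{h1}_n,\mathsf{v1}_n\}\cup\{\mathsf{h2}_k:k^h=n\}\cup\{\mathsf{v2}_k:k^v=n\}$ | wide |
| $b$ | $\{\mathsf{e1}_n,\mathsf{e2}_n\}$ | narrow |
| $b$ | $\{\mathsf{x1}_n^\sigma,\mathsf{y1}_n^{1-\sigma}\}$ | split |
| $b$ | $\{\mathsf{x2}_n^\sigma,\mathsf{y2}_n^{1-\sigma}\}\cup\{\mathsf u_k^\sigma:k^v=n,\ k\notin S\}$ | split |
| $b$ | $\{\mathsf u_n^\sigma\}$ for $n\in S$ | split |

The blocks $N_n^0,N_n^1$ are the red socks, and $L_n^0,L_n^1$ are the blue ones. The points $\mathsf u$ form threads running up the column to the next special position. The blocks $C_n$ form a grid, which is needed only in Appendix A.

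**Definition 2.5** (States)**.** The set $W$ consists of all tuples $(\xi,r_a,t_a,r_b,t_b)$, where $\xi$ is a point and $r_a<t_a$, $r_b<t_b$ are rationals. We say that this state lies *over* $\xi$, and we call $r_a,r_b$ its *ranks*. For $i\in\{a,b\}$, two states are $\sim_i$-related if

- their points lie in the same $i$-block,
- they agree on $r_i$ and $t_i$, and
- unless the block is wide, they also agree on the other rank.

Every other agent has the relation $\sim_b$. The *twin* $\bar s$ of a state $s$ is obtained by changing $\sigma$ to $1-\sigma$. A set is *symmetric* if it is closed under twins. A state is *local* if it lies over some $L_n^\sigma$.

Twinning is an automorphism of this frame, and $s\sim_i\bar s$ holds exactly when the $i$-block of $s$ is not split.

**Definition 2.6** (Supports)**.** Let $F$ be a finite set of irrationals. The *$F$-intervals* are the components of $\mathbb R\setminus F$. The *$F$-type* of a state consists of its point and the $F$-intervals of its four coordinates. A set of states is *$F$-supported* if membership in it depends only on the $F$-type.

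A state is *$F$-transparent* if $F$ meets $(r_a,t_a)$, or if the state is not local and $F$ meets $(r_b,t_b)$. An $F$-supported set $Y$ is *$F$-basic* if $s$ is $F$-transparent whenever exactly one of $s,\bar s$ belongs to $Y$.

These properties persist when $F$ grows. *Supported* and *basic* mean $F$-supported and $F$-basic for some $F$. Symmetric supported sets are basic.

**Definition 2.7** (Twin models)**.** Extend the language with a propositional constant for every basic set. Variables and constants are called *atoms*. A *twin model* is the restriction of $W$, for some $S$, to a non-empty supported set $U$, together with an assignment of basic sets to the variables. Truth is defined as before, except that $\psi_G$ and $\chi_G$ may contain constants.

We suppress the assignment and write $(U,s)\models\varphi$. We say that $F$ *covers* $U$ if $U$ is $F$-supported, and that it covers a formula if all atoms of the formula denote $F$-basic sets.

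Since every basic set has a constant, the truth of a formula does not depend on variables that do not occur in it.

A *compression* is a pair $\pi=(\pi_a,\pi_b)$ of strictly increasing maps $\mathbb Q\to\mathbb Q$ whose images are finite unions of intervals of $\mathbb Q$ with irrational or infinite endpoints. It acts on states by applying $\pi_i$ to $r_i$ and $t_i$.

**Proposition 2.8.**

1. *Let $\pi$ be a compression with $\pi^{-1}Y=Y$ for the value $Y$ of each atom in $\varphi$. Then $(U,s)\models\varphi$ iff $(\pi U,\pi s)\models\varphi$.*
2. *Images and preimages of supported sets under compressions are supported.*
3. *If $F$ covers $U$ and $\varphi$, then the extension of $\varphi$ in $U$ is $F$-supported. In particular, updates of twin models are twin models.*

**Proposition 2.9.** *Hereditarily sound finitary rules preserve validity on twin models. In particular, valid formulas hold in all twin models.*

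Both proofs are given in Appendix B.

Next we determine which sets can be announced. Fix a twin model with domain $U$, and let $\overline U$ be the set of twins of its states. Put
$$\mathrm{Sep}(Y)=\{s\in U\cap\overline U:\text{exactly one of }s,\bar s\text{ is in }Y\},\qquad\mathrm{Sep}(\omega)=\mathrm{Sep}([\![\omega]\!]).$$
A formula $\omega$ *resolves* $Z$ if $Z\cap U\cap\overline U\subseteq\mathrm{Sep}(\omega)$.

An *$i$-step*, for $i\in\{a,b\}$, joins two $\sim_i$-related states of $U\cup\overline U$ over a split $i$-block. Steps preserve both ranks. They also preserve being local, and local steps preserve the position $n$. For $Z\subseteq U\cup\overline U$, let $Z^{(m)}$ be the set of states at most $m$ steps from $Z$. If $Z$ is symmetric, so is $Z^{(m)}$. If $Z$ and $U$ are $F$-supported, so is $Z^{(m)}$, because $F$-types are the orbits of the pairs of order automorphisms of $\mathbb Q$ that preserve each $F$-interval. Finally, let
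$$Z_F=(U\mathbin{\triangle}\overline U)\cup\{s\in U\cup\overline U:s\text{ is }F\text{-transparent}\}.$$

**Lemma 2.10.** *Let $Y\subseteq U$ be supported, let $Z\subseteq U\cup\overline U$ be symmetric and supported, and let $\omega$ be epistemic.*

1. *If $\mathrm{Sep}(Y)\subseteq\mathrm{Sep}(\omega)$, then $(\omega\wedge q_0)\vee(\neg\omega\wedge q_1)$ defines $Y$ for some symmetric constants $q_0,q_1$.*
2. *There is a fixed epistemic formula $\mathit{next}$ such that, if $\omega$ resolves $Z$, then $\mathit{next}(\omega,\vec q\,)$ resolves $Z^{(1)}$ for some symmetric constants $\vec q$.*
3. *If $\omega$ has modal depth at most $m$, and $Z$ contains $U\mathbin\triangle\overline U$ and $\mathrm{Sep}(q)$ for each atom $q$ of $\omega$, then $\mathrm{Sep}(\omega)\subseteq Z^{(m)}$.*
4. *If $F$ covers $U$ and $\mathrm{Sep}(Y)\subseteq Z_F^{(m)}$ for some $m$, then an epistemic formula defines $Y$.*

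*Proof.* Appendix B. ∎

The next lemma is the centre of the argument. It says that any announcement can be imitated, up to compression, by an announcement of one fixed shape.

**Lemma 2.11.** *For each $G$ there is a formula $\psi_G^*=\bigwedge_{i\in G}K_i\theta(\vec q_i)$, with $\theta$ epistemic and $\vec q_i$ disjoint tuples of variables, that has the following property. Let $F$ cover $U$ and $\psi_G$, where $\psi_G$ contains none of these variables, and let $w\in U$. Then there are basic values for the $\vec q_i$ and a compression $\pi$, fixing $w$ and preserving $F$-types, such that in $U$:*

1. *$[\![\psi_G^*]\!]=\pi[\![\psi_G]\!]$;*
2. *if every atom of $\chi_H$ is $F$-basic or occurs in $\psi_G^*$, then $\pi^{-1}[\![\chi_H]\!]=[\![\chi'_H]\!]$ for some $\chi'_H$.*

*Proof.* In each $F$-interval $I$ choose an irrational $\mu_I$ above all coordinates of $w$ that lie in $I$. Let $F'$ be $F$ together with these numbers. Choose an increasing map $f:\mathbb Q\to\mathbb Q$ that fixes the coordinates of $w$ and maps each $I\cap\mathbb Q$ onto its part below $\mu_I$.

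Say that $a$ has *sort* $a$, and that all other agents have sort $b$. For $j\in\{a,b\}$, let $\pi_j=f$ if $G$ contains an agent of sort $j$, and let $\pi_j$ be the identity otherwise. Let $W_j$ be the set of states with $r_j,t_j\in f(\mathbb Q)$. It is a symmetric, $F'$-supported union of $\sim_j$-classes. The image under $\pi$ of an $F$-supported set is its intersection with the sets $W_j$ for the sorts occurring in $G$.

For (1), it therefore suffices to define $Y=[\![K_i\psi_i]\!]\cap W_j$ by a fixed formula $\theta$, for each conjunct $K_i\psi_i$ of $\psi_G$, where $j$ is the sort of $i$. Since $Y$ is a union of $\sim_i$-classes of $U$, the formula $K_i\theta$ then defines it too.

Let $m$ be the modal depth of $\psi_G$. By Lemma 2.10(3), $\mathrm{Sep}(Y)\subseteq Z_F^{(m)}\cap W_j$. Put
$$Z=Z_F\cup\{s\in Z_F^{(m)}:s\text{ is }F'\text{-transparent}\}.$$
The set $q^*$ of $F'$-transparent states of $Z$ with $\sigma=0$ is basic, and it resolves $Z$. We claim that
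$$Z_F^{(m)}\cap W_j\subseteq Z^{(2)}.\tag{$*$}$$
Take $s_0$ in the left-hand side, and a shortest sequence of steps $s_0,\dots,s_l$ ending in $Z_F$. If $l\le2$ we are done, so let $l\ge3$. By minimality, $a$-steps and $b$-steps alternate, and $s_0,\dots,s_{l-1}$ are not $F$-transparent.

*Case $s_0$ is local.* The states $s_0$ and $s_{l-1}$ have the same position and ranks, and their coordinates $t_a$ both lie in the $F$-interval of $r_a$. Replace $t_a$ in $s_{l-1}$ by that of $s_0$, and pass to the twin if necessary. The result is one $a$-step from $s_0$. It belongs to $Z_F^{(1)}$, because this set is symmetric and $F$-supported. This contradicts $l\ge3$.

*Case $s_0$ is not local.* Let $k$ be the member of $\{a,b\}$ other than $j$. One of the first two steps is a $k$-step. Its starting state $s$ is either $s_0$ or is $\sim_j$-related to $s_0$, so $s\in Z_F^{(m)}\cap W_j$. As $s$ is not $F$-transparent, its coordinates $r_j,t_j$ lie in one $F$-interval $I$, below $\mu_I$. Replace $t_j$ by a rational in $I$ above $\mu_I$. The resulting state has the $F$-type of $s$ and is $F'$-transparent, so it belongs to $Z$. It is one $k$-step from $s$, because $\sim_k$ does not constrain $t_j$. This proves $(*)$.

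Now apply Lemma 2.10(2) twice, starting from $q^*$, and then Lemma 2.10(1). We obtain a definition of $Y$ by a fixed formula $\theta$ whose atoms denote $q^*$ and symmetric sets.

For (2), every atom $q$ of $\chi_H$ satisfies $\mathrm{Sep}(q)\subseteq Z_F^{(m)}$. Let $X$ be the extension of a conjunct $K_i\chi_i$ of $\chi_H$. By Lemma 2.10(3), $\mathrm{Sep}(X)\subseteq Z_F^{(m')}$ for some $m'$. Since $\pi$ preserves $F$-types, $\pi^{-1}X$ is a supported subset of $U$, and
$$\mathrm{Sep}(\pi^{-1}X)=\pi^{-1}\mathrm{Sep}(X)\subseteq\pi^{-1}Z_F^{(m')}=Z_F^{(m')}.$$
By Lemma 2.10(4), some epistemic $\chi_i'$ defines $\pi^{-1}X$. This set is a union of $\sim_i$-classes of $U$, so $K_i\chi_i'$ defines it as well. ∎

Consider the following rules, each with a single premise. The variables of $\psi_G^*$ may be chosen freely, provided that they do not occur in the conclusion. In $F6$, the formula $\chi_{A\setminus G}$ is arbitrary and may contain them.

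- $(F5)$ From $\eta(\chi\wedge[\psi_G^*\wedge\chi]\varphi)$ infer $\eta([G,\chi]\varphi)$.
- $(F6)$ From $\eta(\psi_G^*\to\langle\psi_G^*\wedge\chi_{A\setminus G}\rangle\varphi)$ infer $\eta([\!\langle G\rangle\!]\varphi)$.

**Proposition 2.12.** *$F5$ and $F6$ preserve validity on twin models.*

*Proof.* Suppose that a conclusion $\eta(\alpha)$ is false at some state. By induction on $\eta$, there is a pointed twin model $(U,w)$ falsifying $\alpha$ such that $\eta(\beta)$ is false at the original state whenever $\beta$ is false at $(U,w)$. This remains so if we change the values of variables outside $\eta(\alpha)$. Hence we may assume $\eta=\sharp$, and we must choose values for the variables of $\psi_G^*$ that falsify the premise at $(U,w)$. The witnesses $\psi_G$ below can be taken to have only constants as atoms.

*Case $F5$.* If $\chi$ is false at $w$, any values will do. Otherwise $(U,w)\models\langle\psi_G\wedge\chi\rangle\neg\varphi$ for some $\psi_G$. Apply Lemma 2.11 with an $F$ that covers $U,\psi_G,\chi,\varphi$. Since $[\![\chi]\!]$ is $F$-supported, $[\![\psi_G^*\wedge\chi]\!]=\pi[\![\psi_G\wedge\chi]\!]$. By Proposition 2.8, $(U,w)\models\langle\psi_G^*\wedge\chi\rangle\neg\varphi$.

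*Case $F6$.* Some $\psi_G$ is true at $w$ while $\langle\psi_G\wedge\chi'_{A\setminus G}\rangle\varphi$ is false there for all $\chi'_{A\setminus G}$. Apply Lemma 2.11 with an $F$ that covers $U,\psi_G,\varphi$ and the variables of $\chi_{A\setminus G}$ outside $\psi_G^*$. Then $\psi_G^*$ is true at $w$, and
$$[\![\psi_G^*\wedge\chi_{A\setminus G}]\!]=\pi[\![\psi_G\wedge\chi'_{A\setminus G}]\!]$$
for some $\chi'_{A\setminus G}$. By Proposition 2.8, $\langle\psi_G^*\wedge\chi_{A\setminus G}\rangle\varphi$ is false at $w$. ∎

In the second case, $\psi_G^*$ is only shown to defeat a reply fixed in advance. It need not defeat all replies, and this is where $R6^-$ and $R6$ differ. We now show that a coalition may really need arbitrarily deep announcements.

Give each state over one of $\mathsf o,\mathsf g,\mathsf{e1},\mathsf{x1},\mathsf{y1},\mathsf{e2},\mathsf{x2},\mathsf{y2},\mathsf u$ its name as a *colour*, except that states over $\mathsf u_n$ with $n\in S$ get the colour $\mathsf p$. We call these ten colours *inner*. Colours are represented by pairwise contradictory Boolean formulas in variables with symmetric values. Define
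$$\begin{aligned}
\mathit{bal}&:=\widehat K_a\mathsf{x1}\leftrightarrow\widehat K_a\mathsf{y1},\\
\mathit{one}&:=K_a\big(\mathsf{e1}\to\widehat K_b(\mathsf{e2}\wedge K_a(\mathsf{x2}\to K_b\neg\mathsf{y2}))\big),\\
\delta&:=\langle\![\{a\}]\!\rangle K_a\big(\mathsf o\to\widehat K_b(\mathsf g\wedge\mathit{bal}\wedge\mathit{one})\big).
\end{aligned}$$
Informally, $\mathit{one}$ says that Ann has chosen a red sock, and $\mathit{bal}$ says that Bob has not chosen a blue one. Let $U^-$ be the set of states with an inner colour other than $\mathsf p$. Let $U^+$ be $U^-$ together with the $\mathsf p$-states that have $\sigma=0$.

**Proposition 2.13.** *Let $w$ lie over $\mathsf o_n$. Then $(U^-,w)\not\models\delta$. If $n+(0,k)\in S$ for some $k\ge0$, then $(U^+,w)\models\delta$.*

*Proof.* We start with $U^-$. Let Ann make a true announcement with extension $Y$, covered by a non-empty $F$, and let $\mu=\max F$. The set $q$ of states over $\mathsf{x1}_n^1$ with $r_a<\mu<t_a$ is basic. Let Bob announce $K_b\neg q$, and let the other agents announce tautologies. This reply is true at $w$. It removes exactly the states over $\mathsf{x1}_n^1$ and $\mathsf{y1}_n^0$ with $r_a<\mu$.

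Take an $\mathsf o$-state $w'\sim_aw$ with $r_b>\mu$. It survives the joint announcement. Let $s\sim_bw'$ be any surviving $\mathsf g$-state, so that its whole $a$-class lies in $Y$.

- If $s$ has $r_a<\mu$, then exactly one of the colours $\mathsf{x1},\mathsf{y1}$ survives in its $a$-class. So $\mathit{bal}$ fails at $s$.
- If $s$ has $r_a>\mu$, then no state with the ranks of $s$ lies in $Z_F$. By Lemma 2.10(3), $Y$ is symmetric on such states. Some $\mathsf{e1}$-state survives in the $a$-class of $s$. Consider any surviving state $b$-related to it that lies over $\mathsf{e2}_n^\sigma$. It has the ranks of $s$. The states with the same coordinates over $\mathsf{x2}_n^\sigma$ and $\mathsf{y2}_n^\sigma$ lie in $Y$, and hence so does the one over $\mathsf{y2}_n^{1-\sigma}$. All of them survive, so $\mathit{one}$ fails at $s$.

Thus Ann's goal fails, and $(U^-,w)\not\models\delta$.

In $U^+$, let $Y$ consist of all states not over $N_n^1$. From any state over $N_n^0\cup N_n^1$, at most $2k+1$ steps up the column lead to a $\mathsf p$-state, and all $\mathsf p$-states lie in $U^+\mathbin\triangle\overline{U^+}$. By Lemma 2.10(4), $Y$ is definable. It is a union of $a$-classes containing $w$, so Ann can announce it.

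Let $X$ be the extension of a reply that is true at $w$ and covered by $F$. It is a union of $b$-classes. Given a surviving $\mathsf o$-state $w'\sim_aw$, choose a $\mathsf g$-state $s\sim_bw'$ with $r_a$ above all members of $F$. Then $s$ survives.

No local state with this $r_a$ lies in $Z_F$, so $X$ is symmetric on such states. For fixed coordinates with this $r_a$, the state over $\mathsf{x1}_n^\sigma$ therefore survives iff the one over $\mathsf{y1}_n^{1-\sigma}$ does, iff the one over $\mathsf{y1}_n^\sigma$ does. Hence $\mathit{bal}$ holds at $s$. If a state over $\mathsf{e1}_n$ survives, then so does the state with the same coordinates over $\mathsf{e2}_n^0$, while no state over $\mathsf{y2}_n^1$ survives. Hence $\mathit{one}$ holds at $s$ as well. ∎

**Corollary 2.14.** *For $|A|\geq2$ and countably infinite $P$, no formula of $\mathcal L_{RGAL}$ is equivalent to $\delta$.*

*Proof.* By the proof of Proposition 2.12, $[G,\chi]\varphi$ holds at a state of a twin model iff $\chi\wedge[\psi_G^*\wedge\chi]\varphi$ holds there for all basic values of the fresh variables.

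Assign radii to formulas of $\mathcal L_{RGAL}$ as follows. Atoms have radius $0$, Boolean connectives take maxima, and $K_i$ adds $1$. The radius of $[\chi]\varphi$ is the sum of those of $\chi$ and $\varphi$, and the radius of $[G,\chi]\varphi$ is that of $[\psi_G^*\wedge\chi]\varphi$. Within $U^+$, each relation changes the position by at most one. By induction, truth of a formula of radius $k$ in a supported $U\subseteq U^+$ depends only on the assignment and on the part of $U$ at positions within distance $k$.

For $S=\{(0,k+1)\}$, such a formula cannot distinguish $U^+$ from $U^-$ over $\mathsf o_{(0,0)}$, whereas $\delta$ does. By Proposition 2.9, the two formulas are not equivalent. ∎

### 2.4 Incompleteness

Suppose that deleting the $\mathsf p$-states changes the truth value of $\delta$ at a state of an arbitrary model. Then some $\mathsf p$-state lies at a finite distance from it. We use this to demand that a special tile occurs further up a column.

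A *tiling system* consists of a finite set $T$ of tiles, relations $R_h,R_v\subseteq T^2$, and a set of special tiles. A *tiling* is a map $f:\mathbb N^2\to T$ with $(f(n),f(n^d))\in R_d$ for all $n$ and $d\in\{h,v\}$. The system is *solvable* if some tiling has a special tile at $(0,j)$ for infinitely many $j$. By Harel's theorem [13], solvability is $\Sigma^1_1$-complete.

**Proposition 2.15.** *From a tiling system $T$ one can compute $\Phi_T\in\mathcal L_{CAL}$ such that:*

1. *if $T$ is solvable, then $\Phi_T$ is true at a state of a twin model;*
2. *if $T$ is not solvable, then $\neg\Phi_T$ is valid.*

*Proof.* Appendix A. ∎

*Proof of Theorem 2.3.* Let $D$ be the set of formulas derivable by $\Gamma$, $F5$ and $F6$. These derivations are finite, so $D$ is $\Sigma^1_1$. By Propositions 2.9 and 2.12, every member of $D$ is valid on twin models.

The set $D$ is closed under $R5$ and $R6^-$. Indeed, $P$ is infinite, so the premises of either rule include one in which $\psi_G$ is $\psi_G^*$ with variables outside the conclusion. From this premise alone, $F5$ or $F6$ gives the conclusion. Hence $D$ contains everything derivable by $\Gamma$, $R5$ and $R6^-$.

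By Proposition 2.15(1), $\{T:\neg\Phi_T\in D\}$ is a $\Sigma^1_1$ set of unsolvable systems. The set of all unsolvable systems is $\Pi^1_1$-complete, and so it is not $\Sigma^1_1$. Therefore $\neg\Phi_T\notin D$ for some unsolvable $T$. This formula is valid by Proposition 2.15(2), and it is not derivable. ∎

## 3 Conclusion

For at least two agents and infinitely many variables, no $\Sigma^1_1$ set of valid axioms and hereditarily sound finitary rules completes **CoGAL**. Nor can such a set replace rule $R6$ of **CoRGAL**, even with the help of $R5$ and $R6^-$. The gap reported in [11] thus reflects a real limitation of the original rules. On twin models, group abilities always have witnesses of one fixed shape, while coalition abilities may require announcements of unbounded depth.

Our result does not cover finitary rules that preserve validity without being hereditarily sound, or other infinitary rules in the original language. We also leave open the complementary question of whether $R5$ can be weakened to $R5^-$, or dropped, in the presence of $R6$ and an effective set of valid axioms.

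## References

[1] T. Ågotnes, P. Balbiani, H. van Ditmarsch & P. Seban (2010): *Group announcement logic.* Journal of Applied Logic 8(1), pp. 62–81.

[2] T. Ågotnes & H. van Ditmarsch (2008): *Coalitions and announcements.* AAMAS 2008, pp. 673–680.

[3] T. Ågotnes, H. van Ditmarsch & T. French (2016): *The undecidability of quantified announcements.* Studia Logica 104(4), pp. 597–640.

[4] N. Alechina, H. van Ditmarsch, T. French & R. Galimullin: *The expressivity of quantified group announcements.* Journal of Logic and Computation, doi:10.1093/logcom/exac082.

[5] P. Balbiani, A. Baltag, H. van Ditmarsch, A. Herzig, T. Hoshi & T. de Lima (2008): *'Knowable' as 'known after an announcement'.* Review of Symbolic Logic 1(3), pp. 305–334.

[6] A. Baltag, A. Özgün & A. L. Vargas Sandoval (2023): *Arbitrary public announcement logic with memory.* Journal of Philosophical Logic 52.

[7] H. van Ditmarsch (2020): *To be announced.* arXiv:2004.05802.

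[8] V. Dolgorukov (2026): *Two consecutive coalition announcements can do more than one.* arXiv:2612.30854.

[9] R. Galimullin (2021): *Coalition and relativised group announcement logic.* Journal of Logic, Language and Information 30(3), pp. 451–489.

[10] R. Galimullin & N. Alechina (2017): *Coalition and group announcement logic.* TARK 2017, arXiv:1707.08746.

[11] R. Galimullin & N. Alechina (2018): *Coalition and group announcement logic (corrected version).* arXiv:1810.02769.

[12] R. Galimullin & L. B. Kuijer (2023): *Satisfiability of arbitrary public announcement logic with common knowledge is $\Sigma^1_1$-hard.* TARK 2023, arXiv:2307.05060.

[13] D. Harel (1986): *Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness.* Journal of the ACM 33(1), pp. 224–248.

[14] T. Jech (1973): *The Axiom of Choice.* North-Holland.

## Appendix A. Coalition Announcement Logic Encodes Recurring Tilings

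We prove Proposition 2.15. Replacing $T$ by $T\times\mathbb Z_3\times\{0,1\}$, we may assume that each tile has a *level* in $\mathbb Z_3$ and may be *flagged*. Both $R_h$ and $R_v$ increase the level by one, and vertical neighbours agree on the flag. Solvability is unchanged, and a solvable system has a solution that is flagged exactly in column $0$.

Besides the inner colours we use the colours $\mathsf z$ and $\mathsf m$, and *edge colours* $\mathsf h_\ell,\mathsf v_\ell$ for $\ell\in\mathbb Z_3$. We write $\mathsf d_\ell$ for the edge colour of direction $d\in\{h,v\}$. Tiles $c$ are represented by a second family of pairwise contradictory Boolean formulas, which may all be false. Let $\mathit{lev}_\ell$, $\mathit{spec}$ and $\mathit{flag}$ be the disjunctions of $K_bc$ over the tiles of level $\ell$, the special tiles and the flagged tiles, respectively. Define the following operators, with duals written $\Box$:
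$$\begin{aligned}
\Diamond_d\alpha&:=\textstyle\bigvee_\ell\big(\mathit{lev}_\ell\wedge\widehat K_b(K_a\mathsf d_\ell\wedge\widehat K_a(\mathit{lev}_{\ell+1}\wedge\alpha))\big),\\
\Diamond_\downarrow\alpha&:=\textstyle\bigvee_\ell\big(\mathit{lev}_{\ell+1}\wedge\widehat K_b(K_a\mathsf v_\ell\wedge\widehat K_a(\mathit{lev}_\ell\wedge\alpha))\big),\\
\Diamond_{\mathsf m}\alpha&:=\textstyle\widehat K_a\big(\mathsf m\wedge(\bigvee_\ell\mathit{lev}_\ell)\wedge\alpha\big),\\
\Diamond_*\alpha&:=(\neg\mathsf u\wedge\Diamond_{\mathsf m}\alpha)\vee(\mathsf u\wedge\Diamond_{\mathsf m}\Diamond_v\alpha),\\
\Diamond_{hv}\alpha&:=\Diamond_h\Diamond_v\alpha\vee\Diamond_v\Diamond_h\alpha.
\end{aligned}$$
In any model, a *cell* is a $b$-class throughout which some tile holds. Each operator above leads along short paths to cells. The operators $\Diamond_h,\Diamond_v,\Diamond_\downarrow$ describe relations between cells, which we call *moves*, and $\downarrow$ is the converse of $v$.

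For $\Pi$ one of $\Diamond_h$, $\Diamond_v$, $\Diamond_{hv}$ and $\widehat K_i\Diamond_*$, let
$$\mathit{eq}(\Pi):=\bigwedge_c\neg(\Pi K_bc\wedge\Pi\neg K_bc)\ \wedge\ \bigwedge_{d,\ell}[\!\langle A\rangle\!]\neg(\Pi\widehat K_bK_a\mathsf d_\ell\wedge\Pi\neg\widehat K_bK_a\mathsf d_\ell).$$
With $\mathit{inner}$ the disjunction of the inner colours, put
$$\begin{aligned}
\nu:={}&\mathit{inner}\wedge\bigwedge_{i\ne a}\big(K_i\Diamond_*\top\wedge\mathit{eq}(\widehat K_i\Diamond_*)\big)\wedge\big(\mathsf u\to\Box_{\mathsf m}(\neg\mathit{spec}\wedge\Diamond_v\top)\big)\wedge(\mathsf p\to\Box_{\mathsf m}\mathit{spec}),\\
\mathit{grid}:={}&\mathit{eq}(\Diamond_{hv})\wedge\bigwedge_d\Big(\Diamond_d\top\wedge\mathit{eq}(\Diamond_d)\wedge\bigwedge_{(c,c')\notin R_d}\neg(K_bc\wedge\Diamond_dK_bc')\Big),\\
\mathit{rec}:={}&\mathit{flag}\to\widehat K_b\Big(\mathsf m\wedge\widehat K_a\big(\mathsf o\wedge\langle\nu\rangle(\delta\wedge\langle\neg\mathsf p\rangle\neg\delta)\big)\Big),\\
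\mathit{hub}:={}&\bigwedge_\ell\ \bigwedge_{e\in\{h,v,\downarrow\}}[\!\langle A\rangle\!]\big(\widehat K_a(\mathsf z\wedge\Diamond_e\mathit{lev}_\ell)\to\widehat K_a(\mathsf z\wedge\mathit{lev}_\ell)\big),\\
\Phi_T:={}&\Big(\bigwedge_\ell\neg\mathit{lev}_\ell\Big)\wedge\widehat K_a(\mathsf z\wedge\mathit{flag})\wedge K_a(\mathsf z\to\mathit{grid}\wedge\mathit{rec})\wedge\mathit{hub}.
\end{aligned}$$

**Proposition A.1.** *If $T$ is solvable, then $\Phi_T$ is true at a state of a twin model.*

*Proof.* Let $f$ be a solution flagged exactly in column $0$, and let $S$ be its set of positions with special tiles. The domain is $W$ without the $\mathsf p$-states that have $\sigma=1$. Inner colours are as before. States over $\mathsf z_n$ get colour $\mathsf z$, and those over $\mathsf{m0}_n,\mathsf{m1}_n,\mathsf{m2}_n$ get colour $\mathsf m$. States over $\mathsf{h1}_n,\mathsf{h2}_n$ get colour $\mathsf h_\ell$, where $\ell$ is the level of $f(n)$, and similarly for $\mathsf v$. States over $C_n$ carry the tile $f(n)$, and other states carry no tile. Let $w$ lie over $\mathsf{root}$.

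A $d$-move leads from cells over $C_n$ to cells over $C_{n^d}$. From each inner state, $\Diamond_*$ leads to cells over a single block $C_n$, and this block is the same for $b$-related inner states. Thus, wherever $\Phi_T$ or $\nu$ requires $\mathit{eq}(\Pi)$, all $\Pi$-paths end over one block $C_n$. This remains true in submodels, since tiles are constant on $b$-classes and edge colours are constant on $a$-classes.

The extension of an announcement by $A$ is the intersection of a union of $a$-classes with a union of $b$-classes. Suppose that a $\mathsf d_\ell$-state $s$ and another state $s'$, both over $C_n$, survive it. Take the state with the point and $a$-coordinates of $s$ and the $b$-coordinates of $s'$. It is $a$-related to $s$ and $b$-related to $s'$, because both blocks are wide. So it survives, and $\widehat K_bK_a\mathsf d_\ell$ holds at $s'$. This proves all required instances of $\mathit{eq}$.

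Similarly, the $b$-class of any surviving state over $C_n$ contains a $\mathsf z$-state $a$-related to $w$, and this state survives if $w$ does. So $\mathit{hub}$ holds at $w$. It now follows from the construction that $\mathit{grid}$ holds at all $\mathsf z$-states and that $[\![\nu]\!]=U^+$. Finally, $\mathit{rec}$ follows from Proposition 2.13. ∎

For the converse we work in an arbitrary model $M$. *Forward formulas* are built from the formulas $K_bc$ by Boolean connectives, $\Diamond_h$ and $\Diamond_v$. Two cells are *alike* if they satisfy the same forward formulas. A cell is *barren* if no cell with a special tile can be reached from it by zero or more $v$-moves. Alike cells agree on being barren.

**Lemma A.2.** *If $\mathit{eq}(\Pi)$ holds at a state $s$ that has no edge colour, then all cells reached from $s$ by $\Pi$ are alike.*

*Proof.* Two such cells $C,C'$ have the same tile, and hence the same level $\ell$. Suppose that a forward formula $\Diamond_d\alpha$ holds in $C$ and fails in $C'$. Let Ann announce
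$$K_a\big(K_a\mathsf d_\ell\to\widehat K_a(\mathit{lev}_{\ell+1}\wedge\alpha)\big),$$
and let the other agents announce tautologies. This removes only whole $a$-classes that are coloured $\mathsf d_\ell$ throughout.

Every state on the $\Pi$-paths to $C$ and $C'$ is $s$, or is $a$-related to an $\mathsf m$-state, or has an edge colour with subscript $\ell-1$ or $\ell-2$. So both paths survive, and they remain $\Pi$-paths. Afterwards $\widehat K_bK_a\mathsf d_\ell$ holds at the end of the first path and fails at the end of the second. This contradicts $\mathit{eq}(\Pi)$. ∎

**Lemma A.3.** *A flagged cell in which $\mathit{rec}$ holds is not barren.*

*Proof.* Call a state that satisfies $\nu$ in $M$ *bad* if $\Diamond_{\mathsf m}$ leads from it to some barren cell of $M$. By Lemma A.2, the cells reached by $\Diamond_*$ from a $\nu$-state are all alike, and there is at least one.

We claim that the state is bad iff these cells are barren. This is immediate unless its colour is $\mathsf u$. In that case every cell reached by $\Diamond_{\mathsf m}$ is non-special and has a $v$-successor, so it is barren iff its $v$-successors are. These are among the cells reached by $\Diamond_*$, and the claim follows.

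Among $\nu$-states, badness is invariant under $\sim_a$ by definition. It is invariant under every other $\sim_i$ by the claim and $\mathit{eq}(\widehat K_i\Diamond_*)$. No $\mathsf p$-state is bad.

Suppose that the given cell is barren. Then the $\mathsf o$-state provided by $\mathit{rec}$ is bad, so its component in $M^\nu$ has no $\mathsf p$-state. Announcing $\neg\mathsf p$ leaves this component unchanged, which contradicts $\delta\wedge\langle\neg\mathsf p\rangle\neg\delta$. ∎

**Proposition A.4.** *If $(M,w)\models\Phi_T$, then $T$ is solvable.*

*Proof.* A *hub cell* is a cell containing a $\mathsf z$-state $a$-related to $w$. A *cell formula* is a Boolean combination of epistemic formulas of the form $K_b\alpha$. A cell is *typical* if each cell formula true in it is true in some hub cell. Hub cells are typical, and cell formulas true in all hub cells are true in all typical cells.

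First we show that typical cells are closed under moves. Suppose that an $e$-move leads from a typical cell to a cell of level $\ell$ that satisfies a cell formula $\alpha$. Then $\Diamond_e(\mathit{lev}_\ell\wedge\alpha)$ holds in some hub cell, whose level differs from $\ell$. Let Bob announce $K_b(\mathit{lev}_\ell\to\alpha)$, and let the others announce tautologies. This preserves $w$, that hub cell, and the cell witnessing its move. By $\mathit{hub}$, a hub cell of level $\ell$ survives, and so it satisfies $\alpha$ in $M$.

By $\mathit{grid}$ and Lemma A.2, all hub cells satisfy the matching conditions on tiles, as well as
$$\Diamond_d\top,\qquad\Diamond_d\alpha\to\Box_d\alpha,\qquad\Diamond_h\Diamond_v\alpha\to\Box_v\Box_h\alpha$$
for all forward $\alpha$. Hence so do all typical cells. The moves $h$ and $v$ therefore induce commuting total functions on typical cells taken up to alikeness. Iterating these functions from a typical cell $C$ and reading off tiles gives a tiling $f_C$.

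Let $C$ be typical and flagged, and let $k\ge1$. Some forward formula $\beta$ describes $f_C$ on $\{0,\dots,k-1\}^2$. A cell $k$ vertical moves above $C$ is typical and satisfies $\mathit{flag}\wedge\Diamond_\downarrow^k\beta$. So some hub cell $E$ satisfies this formula too. Going down from $E$, we find a flagged typical cell $C'$ that satisfies $\beta$ and lies $k$ moves below $E$. By Lemma A.3, $E$ is not barren. Thus $f_{C'}$ agrees with $f_C$ on the square and has a special tile at $(0,j)$ for some $j\ge k$.

Start from a flagged hub cell and repeat this construction, each time taking the next $k$ larger than the last $j$. The tilings converge pointwise to a tiling with infinitely many special tiles in column $0$. ∎

## Appendix B. Proofs of Propositions

*Proof of Proposition 2.8.* A compression is injective, commutes with twinning, and preserves and reflects all relations. The image of $\pi_i$ is both open and closed in $\mathbb Q$. Since it is open, for each irrational $\lambda$ there is an irrational or infinite $\lambda'$ such that
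$$\pi_i(t)<\lambda\iff t<\lambda'\qquad(t\in\mathbb Q).$$
Since it is closed, for each irrational $\lambda'$ there is an irrational $\lambda$ with the same property. Translate supports in this way, and in the case of images add the finite endpoints of the intervals making up $\pi_a(\mathbb Q)$ and $\pi_b(\mathbb Q)$. This shows that images and preimages of supported sets are supported, which is (2), and likewise for basic sets.

We prove (1) for arbitrary subsets $U\subseteq W$. Given an epistemic formula evaluated in $U$, replace each atom with value $Y$ by the constant for $\pi Y$. The new formula defines in $\pi U$ the image of the old extension. Preimages give a translation in the opposite direction. So the extensions of formulas $\psi_G$ in $\pi U$ are exactly the images of the extensions of such formulas in $U$. Claim (1) now follows by induction on $\varphi$.

For (3), two states of the same $F$-type are related by a pair of order automorphisms of $\mathbb Q$ that preserve each $F$-interval. This pair fixes $U$ and the values of the atoms of $\varphi$ setwise, so (1) applies. ∎

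*Proof of Proposition 2.9.* Suppose that the premises of a hereditarily sound rule are valid on twin models, and fix a twin model. Its domain is countable. Let $Q_0=P$. Given a countable set $Q_k$ of atoms, consider all formulas $\tau,\chi,\varphi$ over $Q_k$, all groups $G$, and all states of the update by $\tau$. Whenever $\chi\wedge\langle G,\chi\rangle\varphi$ or $\langle\![G]\!\rangle\varphi$ holds at such a state, choose a witness $\psi_G$ and add its atoms. This gives a countable set $Q_{k+1}$. Let $Q=\bigcup_kQ_k$.

Restricting quantification to announcements over $Q$ does not change the truth of formulas over $Q$ in any update by a formula over $Q$. This follows by induction on formulas. For relativised announcements, we have added the required witnesses. If $\langle\![G]\!\rangle\varphi$ is true, we have added a witness that defeats all replies. If it is false, then for each true $\psi_G$ over $Q$ the formula $\psi_G\wedge\langle A\setminus G,\psi_G\rangle\neg\varphi$ holds, and we have added a reply that witnesses it.

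Identify $Q$ with $P$ by a bijection fixing the variables of the rule. We obtain an ordinary model, each of whose updates agrees with a twin model on the premises. By hereditary soundness, the conclusion is true throughout this model, and hence throughout the original twin model. ∎

*Proof of Lemma 2.10.* (1) Let $q_0$ and $q_1$ be the closures under twins of $Y\cap[\![\omega]\!]$ and $Y\setminus[\![\omega]\!]$, respectively. The formula holds on $Y$. If it held at some $s\in U\setminus Y$, then $\bar s$ would be in $Y$ and would agree with $s$ on $\omega$. This contradicts $\mathrm{Sep}(Y)\subseteq\mathrm{Sep}(\omega)$.

(2) For $i\in\{a,b\}$, let $H_i^\sigma$ be the set of states over the split $i$-blocks listed in the table with parameter $\sigma$. By (1), $Z\cap U\cap H_i^\sigma$ is defined by a formula $\omega_i^\sigma$ of fixed shape in $\omega$ and symmetric constants.

Suppose that $s,\bar s\in U$ and that an $i$-step joins $s$ to some $s'\in Z$. Passing to twins if necessary, we may assume $s'\in U$. If $s'\in H_i^\sigma$, then $\widehat K_i\omega_i^\sigma$ holds at $s$. It fails at $\bar s$, whose $i$-class lies in $H_i^{1-\sigma}$.

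So every pair of twins in $Z^{(1)}\cap U\cap\overline U$ is separated by $\omega$ or by one of the four formulas $\widehat K_i\omega_i^\sigma$. Two formulas $\alpha,\beta$ can be merged into $(q\wedge\alpha)\vee(\neg q\wedge\beta)$, where $q$ is the symmetric constant for $\mathrm{Sep}(\alpha)$. The result separates every pair that either of them separates. Four such merges give $\mathit{next}$.

(3) We use induction on $\omega$, and only the modal case needs an argument. Suppose that $\widehat K_i\alpha$ holds at $s$ and fails at $\bar s\in U$, where we may take $i\in\{a,b\}$. Then the $i$-block of $s$ is split. Take $s'\sim_is$ in $U$ satisfying $\alpha$. Either its twin is outside $U$, or its twin falsifies $\alpha$. In both cases $s'\in Z^{(m-1)}$, and so $s,\bar s\in Z^{(m)}$.

(4) The constant for the set of $F$-transparent states with $\sigma=0$ resolves $Z_F$. Apply (2) $m$ times, and then (1). ∎
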